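\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cc}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\m}[1]{\mathbf{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{\Large ESPIRA for Noisy Data: Stability of the Greedy AAA Iteration for Weakly Damped Exponential Sums with Off-Grid Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ESPIRA method of Derevianko, Plonka and Petz recovers an exponential sum with $M$ terms from $n$ equidistant samples by applying the AAA algorithm to their discrete Fourier transform. Its termination theorem covers exact data only and makes no use of the greedy choice of support points. We prove a version for arbitrary noise, assuming that the knots lie within $\mathcal O(1/n)$ of the unit circle and keep a distance of order $1/n$ from the grid of $n$-th roots of unity. The greedy choice is then rank revealing, and within $M+1$ steps the unmodified AAA algorithm reaches a residual of at most a constant times the noise level. The constant depends on $M$ and on the two distance bounds, but not on $n$, the coefficients, or the separation of the knots. Below a noise threshold we obtain error bounds for each parameter computed by ESPIRA-I. For these, the condition on the grid can be removed by using $M+1$ modulated copies of the data. Finally, for a fixed undamped sum, independent sub-Gaussian noise, and sample sizes that obey the condition on the grid, ESPIRA-II is consistent with rate $n^{-3/2}\sqrt{\log n}$ if all $M+1$ support points are kept. It can be inconsistent if the last one is dropped.\\[1ex]
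\textbf{Keywords:} exponential sums, ESPIRA, AAA algorithm, Loewner matrices, super-resolution, consistency.\\
\textbf{AMS classification:} 41A20, 62F12, 65D15, 94A12.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{f}
f(t)=\sum_{j=1}^M\gamma_jz_j^t
\end{equation}
be an exponential sum with nonzero complex coefficients $\gamma_j$ and distinct nonzero complex knots $z_j$. The task is to estimate these parameters from the perturbed samples
\[
h_k=f(k)+e_k,\qquad k=0,\ldots,n-1,\qquad n=2N,\quad N>M .
\]

Classical methods such as ESPRIT work with a large Hankel matrix of the samples. Derevianko, Plonka and Petz \cite{DPP} proposed a different route, called ESPIRA. If $z_j^n\ne1$, then the discrete Fourier transform (DFT) of the exact samples consists, up to phase factors, of values of a rational function with poles $z_j$. ESPIRA approximates the DFT of the data by the AAA algorithm \cite{NST}, which selects support points greedily. ESPIRA-I takes the poles of the approximant, and ESPIRA-II uses the support points to set up a Loewner matrix pencil. Both need $\mathcal O(n(M^3+\log n))$ operations.

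The main convergence theorem in \cite[Section 3.5]{DPP} says that for exact data with $z_j^n\neq1$ the AAA algorithm stops after $M+1$ steps, with a Loewner matrix of rank $M$, nonzero weights, and the correct rational function. As is pointed out there, the proof applies to any $M+1$ support points and gives no information on stability. On the basis of experiments, it is also conjectured in \cite{DPP} that ESPIRA-II is statistically consistent. This leaves three questions.
\begin{itemize}
\item Does the greedy rule find good support points when the data are perturbed, and does the iteration still end within $M+1$ steps?
\item How accurate are the computed parameters?
\item Is ESPIRA-II consistent?
\end{itemize}

We answer them under the assumption that, for some $\Lambda\ge1$,
\begin{equation}\label{H}
\Lambda^{-1}\le|z_j|^n\le\Lambda,\qquad |1-z_j^n|\ge\Lambda^{-1},\qquad j=1,\ldots,M .
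\end{equation}
The first condition limits damping and growth over the sampling interval, and holds for all knots on the unit circle. The second is a quantitative form of $z_j^n\ne1$. For a given $n$, every sum with $z_j^n\neq1$ satisfies \eqref{H} for some $\Lambda$. The noise is measured by a number $\eps$, defined in \eqref{eps}. It never exceeds the root mean square of the $e_k$, and with high probability it is $\mathcal O(\sqrt{\log n/n})$ for independent sub-Gaussian noise of fixed size.

Our main result is Theorem \ref{main}. Let $E_m$ be the AAA residual at degree $m$, and let $d_m$ be the error of best rational approximation of degree $m$ to the exact DFT data. Under \eqref{H},
\[
\min_{k\le m}E_k\le C(M,\Lambda)\,(d_m+\eps),\qquad m=0,\ldots,M .
\]
Since $d_M=0$, the algorithm stops within $M+1$ steps for every tolerance above $C(M,\Lambda)\eps$. No separation of the knots, no bound on the coefficients and no smallness of the noise is required. Moreover, the first $m$ singular values of the Loewner matrix at degree $m$ are, up to a constant factor and the noise, as large as any choice of at most $M+1$ support points can make them.

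For noise below a threshold that depends on the knots and coefficients, Theorem \ref{par} bounds the error of each parameter computed by ESPIRA-I. For $\eps=0$ the two theorems give back the theorem of \cite{DPP} quoted above. Theorem \ref{two} shows that, for undamped sums and sample sizes satisfying \eqref{H}, the truth of the consistency conjecture depends on whether the last support point is kept. Our constants are large and we do not track their dependence on $M$ and $\Lambda$, so the results are meant for fixed $M$.

The effect of noise on Loewner interpolants and pencils has been studied for prescribed interpolation points in \cite{DP,EI,ZGA}. Denisov and Yattselev \cite{DY} proved convergence of AAA approximants on an interval for exact values of Nevanlinna--Pick functions and of certain P\'olya frequency series, with arbitrary support points. We know of no earlier guarantee for the greedy AAA selection, or for ESPIRA, with noisy data.

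Much more is known for other methods. Batenkov, Goldman and Yomdin \cite{BGY} found the minimax errors for a cluster of knots. Katz, Diab and Batenkov \cite{KDB} proved bounds of the same order in the separation for Prony's method with $2M$ samples. Huang and Liu \cite{HL} obtained the optimal order for the largest knot error of ESPRIT for separated clusters, with explicit constants. For random noise and well separated knots, the rate $n^{-3/2}$ is known up to logarithms for ESPRIT \cite{DELZ} and for Gradient-MUSIC \cite{FLL}. Thus these rates are not new. What we show is that, under the assumptions above, they are reached knot by knot from one FFT and $M+1$ greedily chosen columns. We do not claim that ESPIRA is more accurate than ESPRIT.

\textbf{Outline of the paper.} Section \ref{s2} recalls the algorithm and defines the noise level. Section \ref{s3} contains the analysis of the greedy iteration, whose core is a pointwise bound for the AAA residual by a singular value. In Section \ref{s4} we estimate the parameter errors of ESPIRA-I, remove the second condition in \eqref{H} by modulation, and treat random noise. Section \ref{s5} deals with ESPIRA-II.

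We write $a\lesssim b$ or $a=\mathcal O(b)$ if the size of $a$ is at most $Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on $M$ and $\Lambda$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\langle\cdot,\cdot\rangle$ is linear in its first argument. A matrix $\m A$ with $k$ columns has the singular values $\sigma_1(\m A)\ge\ldots\ge\sigma_k(\m A)\ge0$, and $\vol\m A$ is their product.

\section{The AAA Algorithm and ESPIRA-I}\label{s2}

\subsection{The rational approximation problem}

Let $X$ be the set of $n$-th roots of unity, and put
\[
\kappa(x,y)\coloneqq\frac1{n(x-y)},\qquad (\mathcal F\m h)(x)\coloneqq\frac1n\sum_{k=0}^{n-1}h_kx^{-k-1},\quad x\in X .
\]
The map $\sqrt n\,\mathcal F$ is unitary. Functions on $X$ are identified with vectors, and $\|v\|_\Gamma$ is the norm of the restriction of $v$ to $\Gamma\subset X$. Summing geometric series gives
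\[
g\coloneqq\mathcal F\m h=F+\eta,\qquad F(x)=\sum_{j=1}^Ma_j\kappa(x,z_j),\qquad a_j=\gamma_j(1-z_j^n),\qquad\eta\coloneqq\mathcal F\m e .
\]
For $S\subset X$ we use the Loewner matrix
\[
\m L_S\coloneqq\big((g(x)-g(y))\,\kappa(x,y)\big)_{x\in X\setminus S,\ y\in S}.
\]
Our data and matrices differ from those of \cite{DPP} by the factors $n^{-1}$ and $n^{-2}$. This only rescales the tolerance.

\begin{algorithm}[ht]
\caption{AAA iteration \cite{NST}, as used in \cite{DPP}}\label{aaa}
\small
Let $S_1$ consist of a point of $X$ at which $|g|$ is maximal. For $m=0,1,\ldots$:
\begin{enumerate}
\item Take a unit vector $\m w$ that minimizes $\|\m L_{S_{m+1}}\m w\|$, and set
\[
q(x)=\sum_{y\in S_{m+1}}w_y\kappa(x,y),\qquad r_m(x)=\frac1{q(x)}\sum_{y\in S_{m+1}}w_yg(y)\kappa(x,y).
\]
\item Compute $E_m\coloneqq\max_{x\in X\setminus S_{m+1}}|g(x)-r_m(x)|$. Stop if $E_m<tol$.
\item Obtain $S_{m+2}$ by adding to $S_{m+1}$ a point at which this maximum is attained.
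\end{enumerate}
\end{algorithm}

Step $m+1$ of Algorithm \ref{aaa} thus produces $r_m$. The residual at a zero of $q$ counts as $+\infty$, and all ties may be broken arbitrarily. To define $S_{m+1}$, $r_m$ and $E_m$ for all $m\le M$, we disregard the stopping test. Note that $(g-r_m)q=\m L_{S_{m+1}}\m w$ on $X\setminus S_{m+1}$.

When we estimate parameters, $M$ is assumed known, as in the experiments with noise in \cite{DPP}. \emph{ESPIRA-I} then takes the poles $\tilde z_j$ of $r_M$, fits $\sum_j\tilde a_j\kappa(\cdot,\tilde z_j)$ to $g$ on $X$ by least squares, and sets $\tilde\gamma_j=\tilde a_j/(1-\tilde z_j^n)$ and $\tilde f(t)=\sum_j\tilde\gamma_j\tilde z_j^t$.

\subsection{Noise level and condition numbers}

We define
\begin{equation}\label{eps}
\eps\coloneqq\max_{y\in X}\ \max\bigg\{|\eta(y)|,\ \Big|\sum_{x\ne y}\eta(x)\kappa(x,y)\Big|,\ \Big(\sum_{x\ne y}|\eta(x)|^2|\kappa(x,y)|\Big)^{1/2}\bigg\},
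\end{equation}
with sums over $x\in X$. Grid points that are $k\le n/2$ places apart satisfy $n|x-y|\ge4k$. Hence $\sum_{x\ne y}|\kappa(x,y)|^2<1$, and
\[
\eps\le\|\eta\|=\Big(\frac1n\sum_k|e_k|^2\Big)^{1/2}.
\]

Let $d_m$ be the infimum of $\max_X|F-P/Q|$ over all polynomials $P,Q$ of degree at most $m$ such that $Q$ has no zero on $X$. Then $d_0\ge d_1\ge\ldots\ge d_M=0$, and
\begin{equation}\label{low}
d_m\le E_m+\eps .
\end{equation}
Indeed, let $E_m<\infty$. If no weight vanishes, then $r_m$ interpolates $g$ on $S_{m+1}$ and \eqref{low} is clear. Otherwise we approximate $\m w$ by vectors with nonzero entries.

The geometry of the knots is described by
\[
\varrho(z,z')\coloneqq\min\{1,n|z-z'|\},\qquad\pi_j\coloneqq\prod_{i\ne j}\varrho(z_j,z_i),\qquad s_j\coloneqq\min_{i\ne j}\varrho(z_j,z_i),
\]
with $\pi_1=s_1=1$ if $M=1$. For $x\in X$, assumption \eqref{H} gives $\Lambda^{-1}\le|z_j^n-x^n|\le n\Lambda|z_j-x|$ and $n\,\big||z_j|-1\big|\le\Lambda-1$. Therefore
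\begin{equation}\label{geo}
|z_j|\asymp1,\qquad n\operatorname{dist}(z_j,X)\asymp1,\qquad|a_j|\asymp|\gamma_j| .
\end{equation}

\section{Convergence of the AAA Iteration for Noisy Data}\label{s3}

In this section \eqref{H} is assumed. Recall that $n\ge2M+2$.

\subsection{Rational functions with poles close to the unit circle}

For distinct $x,y\in X$ we have $x\kappa(x,y)=y\kappa(x,y)+1/n$ and $\overline{\kappa(x,y)}=-xy\,\kappa(x,y)$. Further, $\sum_{x\ne y}\kappa(x,y)=-(n-1)/(2ny)$. If $\Gamma\subset X$ omits at most $M+2$ points, then these identities and \eqref{eps} show that, for $y\in X$, $k\in\{0,1\}$ and $\chi\in\{\eta,\overline\eta\}$,
\begin{equation}\label{sums}
\Big|\sum_{x\in\Gamma\setminus\{y\}}x^k\kappa(x,y)\Big|\lesssim1,\qquad
\Big|\sum_{x\in\Gamma\setminus\{y\}}x^k\kappa(x,y)\chi(x)\Big|\lesssim\eps .
\end{equation}
The first lemma says that a function like $F$ is controlled by a few of its grid values, however close its poles are to each other.

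\begin{lemma}\label{rat}
Let $K\le2M$, and let $\zeta_1,\ldots,\zeta_K$, not necessarily distinct, satisfy \eqref{H} with $2\Lambda$ in place of $\Lambda$. Let $\Gamma\subset X$ omit at most $M+2$ points and contain at least $K$. Then there is a set $Y=\{y_1,\ldots,y_K\}\subset\Gamma$ of $K$ points with $n|y_j-\zeta_j|\lesssim1$ such that every $v(x)=P(x)/\prod_j(x-\zeta_j)$ with $\deg P<K$ has the following properties.
\begin{enumerate}
\item[(a)] For $\zeta\in\cc\setminus\{\zeta_1,\ldots,\zeta_K\}$,
\begin{equation}\label{pt}
|v(\zeta)|\lesssim\max_Y|v|\ \sum_{i=1}^K|\kappa(\zeta,\zeta_i)|\prod_{j\ne i}\frac1{\varrho(\zeta,\zeta_j)} .
\end{equation}
Moreover, $\|v\|+n|v(0)|+n\,|\lim_{\zeta\to\infty}\zeta v(\zeta)|\lesssim\max_Y|v|\le\|v\|_\Gamma$.
\item[(b)] If $y_0\in X\setminus Y$ and $\alpha\in\cc$, then $\|v\|\lesssim\max_{0\le i\le K}|v(y_i)-\alpha|$.
\item[(c)] For $k\in\{0,1\}$ we have $|\sum_{\Gamma}x^kv(x)|\lesssim\|v\|$ and $|\sum_{\Gamma}x^kv(x)\overline{\eta(x)}|\lesssim\eps\|v\|$.
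\end{enumerate}
\end{lemma}

\begin{proof}
1. Choose $y_j$ as a point of $\Gamma\setminus\{y_1,\ldots,y_{j-1}\}$ closest to $\zeta_j$. At most $3M+1$ grid points are excluded each time, so $n|y_j-\zeta_j|\lesssim1$ by \eqref{geo}. It follows that $|x-\zeta_j|\lesssim|x-y_j|$ for $x\in X\setminus\{y_j\}$, and that
\begin{equation}\label{phi}
\varphi_j(\zeta)\coloneqq\frac{\zeta-y_j}{\zeta-\zeta_j}=1+n(\zeta_j-y_j)\kappa(\zeta,\zeta_j),\qquad|\varphi_j(\zeta)|\lesssim\frac1{\varrho(\zeta,\zeta_j)} .
\end{equation}
Lagrange interpolation of $P$ on $Y$ gives
\begin{equation}\label{lag}
v(\zeta)=\sum_{i=1}^Kv(y_i)\,u_i^\circ\,\kappa(\zeta,\zeta_i)\prod_{j\ne i}\varphi_j(\zeta),\qquad
u_i^\circ\coloneqq n(y_i-\zeta_i)\prod_{j\ne i}\frac{y_i-\zeta_j}{y_i-y_j}=\mathcal O(1).
\end{equation}
This proves \eqref{pt}. By \eqref{geo} we have $\varrho(\zeta,\zeta_j)\gtrsim1$ on $X\cup\{0\}$, $\|\kappa(\cdot,\zeta_j)\|\lesssim1$ and $n|\kappa(0,\zeta_j)|\lesssim1$. The rest of (a) follows from \eqref{pt} on $X$, at $0$, and for $\zeta\to\infty$.

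2. The numerator of $v-\alpha$ has degree at most $K$, and its coefficient of $x^K$ is $-\alpha$. Hence
\[
-\alpha=\sum_{i=0}^K(v(y_i)-\alpha)\,\frac{\prod_{j=1}^K(y_i-\zeta_j)}{\prod_{0\le j\le K,\,j\ne i}(y_i-y_j)} .
\]
Each quotient is $\mathcal O(1)$, as we see by pairing $y_i-\zeta_j$ with $y_i-y_j$ for $j\ne i$, and $y_i-\zeta_i$ with $y_i-y_0$. Thus $|\alpha|\lesssim\max_i|v(y_i)-\alpha|$, and (b) follows from (a).

3. For $x\in X\setminus\{y_i\}$, the $i$-th term in \eqref{lag} equals $v(y_i)u_i^\circ\kappa(x,y_i)\prod_{j=1}^K\varphi_j(x)$, and the product is $1+\mathcal O(\sum_j|\kappa(x,\zeta_j)|)$. Read $\kappa(y_i,y_i)$ as $0$. By the Cauchy--Schwarz inequality, $v-\sum_iv(y_i)u_i^\circ\kappa(\cdot,y_i)$ has $\ell^1$-norm $\mathcal O(\|v\|)$ on $X$. Now (c) follows from \eqref{sums}.
\end{proof}

\subsection{Exact and perturbed Loewner matrices}

Let $V$ be the $M$-dimensional space spanned by the functions $\kappa(\cdot,z_j)$. For $y\in X$, the exact Loewner column
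\begin{equation}\label{B}
B_y(x)\coloneqq(F(x)-F(y))\,\kappa(x,y)=\sum_{j=1}^Ma_j\,\kappa(z_j,y)\,\kappa(x,z_j)
\end{equation}
belongs to $V$. This is the factorization used in \cite{DPP}, and it also defines $B_y(y)$. Let $\m B_S$ be the matrix with the columns $B_y$, $y\in S$, and with rows indexed by all of $X$. We shall also need $F_0(x)\coloneqq(F(x)-F(0))/x$, which lies in $V$.

\begin{lemma}\label{loe}
Let $S\subset X$ have at most $M+2$ points, let $\Gamma=X\setminus S$, and let $\m w\in\cc^S$.
\begin{enumerate}
\item[(a)] We have $\|\m L_S\m w-\m B_S\m w\|_\Gamma\lesssim\eps\|\m w\|$ and $\|\m B_S\m w\|\lesssim\|\m L_S\m w\|+\eps\|\m w\|$. Consequently $\sigma_i(\m L_S)+\eps\asymp\sigma_i(\m B_S)+\eps$.
\item[(b)] With $\omega\coloneqq\|\m L_S\m w\|+\eps\|\m w\|$ and $k\in\{0,1\}$,
\[
\Big|\sum_{y\in S}w_yg(y)\Big|\lesssim\omega,\quad\Big|\sum_{x\in\Gamma}x^k(\m L_S\m w)(x)\Big|\lesssim\omega,\quad\Big|\sum_{x\in\Gamma}x^k(\m L_S\m w)(x)\overline{\eta(x)}\Big|\lesssim\eps\omega .
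\]
\item[(c)] If $|S|\le M+1$ and $H\in\{F,F_0\}$, then $\sigma_{i+1}([\m B_S,H])\lesssim d_i$ for $0\le i\le|S|$.
\item[(d)] If $Y$ is chosen for $z_1,\ldots,z_M$ as in Lemma \ref{rat}, then
\[
d_{M-1}\gtrsim\sigma_M(\m B_Y)\gtrsim\min_j|\gamma_j|\pi_j^2>0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. On $\Gamma$ we have
\begin{equation}\label{diff}
(\m L_S\m w-\m B_S\m w)(x)=\sum_{y\in S}w_y(\eta(x)-\eta(y))\kappa(x,y).
\end{equation}
This gives the first bound in (a). The second follows from Lemma \ref{rat}(a), since $\m B_S\m w\in V$ and $|\Gamma|\ge M$. The min-max principle gives the statement on singular values.

2. We have $\lim_{\zeta\to\infty}n\zeta(\m B_S\m w)(\zeta)=-\sum_yw_yF(y)$, so Lemma \ref{rat}(a) yields the first bound in (b). In the other two sums, the contribution of $\m B_S\m w$ is covered by Lemma \ref{rat}(c). The contribution of \eqref{diff} is covered by \eqref{sums}, except for the terms $\sum_xx^k|\eta(x)|^2\kappa(x,y)$. These have modulus at most $\eps^2$ by \eqref{eps}.

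3. For (c), choose $y_0,\ldots,y_M\in\Gamma$ as in Lemma \ref{rat}(b). Let $\Phi$ restrict a function to these points and subtract the mean. Then $\|v\|\lesssim\|\Phi v\|$ on $V$. Let $r=P/Q$ be admissible in the definition of $d_i$. The functions $r$ and $(r-r(y))\kappa(\cdot,y)$, $y\in S$, lie in $\{P_1/Q:\deg P_1\le i\}$. This space has dimension $i+1$ and contains the constants, so its image under $\Phi$ has dimension at most $i$. Hence $\Phi[\m B_S,F]$ is within $\mathcal O(\max_X|F-r|)$ of a matrix of rank at most $i$. This proves (c) for $H=F$.

The map $Rv\coloneqq(v-v(0))/x$ sends $V$ into $V$ and has norm $\mathcal O(1)$ by Lemma \ref{rat}(a). Since $F_0=RF$ and $B_y=R(yB_y+F/n)$, the case $H=F_0$ follows.

4. Multiplying \eqref{pt} by $n|\zeta-z_j|$ and letting $\zeta\to z_j$, we find
\begin{equation}\label{res}
|c_j|\,\pi_j\lesssim\max_Y|v|\qquad\text{for }v=\sum_ic_i\kappa(\cdot,z_i).
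\end{equation}
So the square matrix $\m C_0=(\kappa(y_i,z_j)/\pi_j)_{i,j}$ has an inverse of norm $\mathcal O(1)$. By \eqref{B}, the rows of $\m B_Y$ indexed by $Y$ form the matrix $-\m C_0\diag(a_j\pi_j^2)\m C_0^T$. Together with (c), this proves (d).
\end{proof}

\subsection{A pointwise bound for the residual}

The AAA weights make the linearized residual $(g-r)q$ small, but the greedy rule looks at $g-r$. The two are hard to compare, because $q$ can be of size $1/n$ far from the support points and may have spurious zeros. The next lemma overcomes this. It says that if adding a point $\xi$ leaves the relevant singular value small, then the residual at $\xi$ was already small.

\begin{lemma}\label{key}
Let $0\le m\le M$, let $S\subset X$ have $m+1$ points, and assume that for some $c_*>0$
\begin{equation}\label{dom}
\sigma_i(\m L_S)\ge c_*d_{i-1},\qquad i=1,\ldots,m .
\end{equation}
Let $\m w$, $q$ and $r$ be computed from $S$ as in Algorithm \ref{aaa}. Fix $\xi\in X\setminus S$ and put
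\[
\nu\coloneqq\sigma_{m+1}(\m B_{S\cup\{\xi\}})+\eps .
\]
There is $\theta>0$ such that, if $m=0$ or $\nu\le\theta d_{m-1}$, then
\[
q(\xi)\ne0\qquad\text{and}\qquad|g(\xi)-r(\xi)|\lesssim\nu .
\]
In this case there is also a point $s\in S$ with $n|y-s|\,|w_y|\lesssim1$ for all $y\in S$. The number $\theta$ and the implied constants depend only on $M$, $\Lambda$ and $c_*$.
\end{lemma}

\begin{proof}
If $m=0$ and $S=\{s\}$, then $r\equiv g(s)$. Lemma \ref{loe}(a),(b), applied to $\{s\}$ and to $\{\xi\}$, gives $|g(s)|+|g(\xi)|\lesssim\nu$, and all assertions follow. Now let $m\ge1$, $\tau\coloneqq d_{m-1}$ and $\Gamma\coloneqq X\setminus S$. We take $\theta\le1$ sufficiently small. Inner products are taken over $\Gamma$.

1. \emph{A dominant set of columns.} Let $\m A$ be a submatrix of $\m L_S$ with $m$ columns and largest volume. Denote its columns by $A_y$, $y\in S'$, and write $S=S'\cup\{s\}$. The squared volumes of all $m+1$ such submatrices add up to the $m$-th elementary symmetric function of the $\sigma_i(\m L_S)^2$. Thus \eqref{dom} gives
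\[
\vol\m A\gtrsim d_0d_1\cdots d_{m-1}.
\]
Let $H$ be one of $F$, $F_0$, $B_\xi$, restricted to $\Gamma$. Lemma \ref{loe}(a),(c) and $\eps\le\tau$ show that $\sigma_i([\m A,H])\lesssim d_{i-1}$ for $i\le m$, and $\sigma_{m+1}([\m A,H])\lesssim\tau$. We draw three conclusions. First, dividing $\vol\m A$ by the first $m-1$ singular values, we get
\begin{equation}\label{smin}
\sigma_m(\m A)\gtrsim\tau .
\end{equation}
Second, the distance of $H$ from the range of $\m A$ is $\vol[\m A,H]/\vol\m A\lesssim\tau$. Third, replacing a column of $\m A$ by $H$ gives a matrix of volume $\mathcal O(\vol\m A)$. By Cramer's rule, the orthogonal projection of $H$ onto the range of $\m A$ therefore has bounded coefficients. So, on $\Gamma$,
\begin{equation}\label{dec}
F=v-\m A\m u,\qquad F_0=v_0-\m A\m u_0,\qquad B_\xi=v_\xi-\m A\m u_\xi,
\end{equation}
where $\m u,\m u_0,\m u_\xi=\mathcal O(1)$, and where $v,v_0,v_\xi=\mathcal O(\tau)$ are orthogonal to the range of $\m A$.

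2. \emph{Two minimization problems.} Let $t\in\{s,\xi\}$. Consider the Loewner matrix of $g$ with rows $\Gamma\setminus\{t\}$ and columns $S'\cup\{t\}$. Let $\sigma$ be its smallest singular value, and from now on let $\m w$ denote a corresponding unit right singular vector. For $t=s$ we take the given weight vector. By Lemma \ref{loe}(a), $\sigma\lesssim\nu$. Let $\rho$ be the image of $\m w$, extended by $\rho(\xi)=0$ if $t=\xi$, and let $\m w'$ be the restriction of $\m w$ to $S'$. Then
\begin{equation}\label{orth}
\|\rho\|_\Gamma=\sigma,\qquad\m A^*\rho=\sigma^2\m w' .
\end{equation}
With sums over $S'\cup\{t\}$, define
\[
\beta=\sum_yw_y,\qquad\alpha=\sum_yw_yg(y),\qquad\m b=\big(n(y-t)w_y\big)_{y\in S'},\qquad\m c=\m b-\beta\m u .
\]
Lemma \ref{loe}(b) applies to $\rho$ with the set $S\cup\{t\}$, and to $\m A\m c$ with the set $S$, once the coefficient vectors are extended by zero. In particular, $|\alpha|\lesssim\nu$.

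Put $\psi(x)\coloneqq1+\sum_{y\in S'}u_y\kappa(x,y)$. From $n(x-t)\kappa(x,y)=1+n(y-t)\kappa(x,y)$ and \eqref{dec} we obtain, for $x\in\Gamma\setminus\{t\}$,
\begin{align}
n(x-t)\rho(x)&=\beta g(x)+(\m A\m b)(x)-\alpha=\beta v(x)+(\m A\m c)(x)+\beta\eta(x)-\alpha,\label{num}\\
n(x-t)\sum_yw_y\kappa(x,y)&=\beta\psi(x)+\sum_{y\in S'}c_y\kappa(x,y).\label{den}
\end{align}
Since $n(y-\xi)\kappa(\xi,y)=-1$, both identities remain true for $x=t=\xi$ if their left sides are read as $0$ and $w_\xi$. The functions $v$ and $\psi$ do not depend on $t$. We show next that the terms with $\m c$ are small.

3. \emph{The main estimate.} We claim that
\begin{equation}\label{claim}
\|\m A\m c\|\lesssim\nu,\qquad\|\m c\|\lesssim\theta,\qquad|\beta|\asymp1 .
\end{equation}
By \eqref{smin}, $\eps\|\m c\|\le\tau\|\m c\|\lesssim\|\m A\m c\|$. We take the inner product of \eqref{num} with $\m A\m c$ and use $v\perp\m A\m c$. This gives
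\begin{equation}\label{en}
\|\m A\m c\|^2=\langle\rho,\,n(\bar x-\bar t)\m A\m c\rangle-\langle\beta\eta-\alpha,\,\m A\m c\rangle .
\end{equation}
The last term is $\mathcal O(\nu\|\m A\m c\|)$ by Lemma \ref{loe}(b). In the first term the factor $n(\bar x-\bar t)$ may be of size $n$, and we move it from the rows to the columns. As $|x|=|y|=1$,
\begin{equation}\label{disp}
n(\bar x-\bar t)A_y(x)=n(\bar y-\bar t)A_y(x)-\bar x\bar y\,(g(x)-g(y)).
\end{equation}
Put $\beta'=\sum_{y\in S'}\bar yc_y$ and $\alpha'=\sum_{y\in S'}\bar yc_y(g(y)-F(0))$. Then \eqref{disp} and \eqref{orth} yield
\begin{equation}\label{three}
\langle\rho,\,n(\bar x-\bar t)\m A\m c\rangle=\sigma^2\langle\m b,\m c\rangle-\langle\rho,\beta'F_0\rangle-\langle\rho,\,\bar x(\beta'\eta-\alpha')\rangle .
\end{equation}
We bound these three terms. Since $\|\m b\|\lesssim1+\|\m c\|$ and $\sigma\lesssim\nu\le\theta\tau$,
\[
\sigma^2|\langle\m b,\m c\rangle|\lesssim\nu\|\m A\m c\|+\theta^2\|\m A\m c\|^2 .
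\]
By \eqref{dec} and \eqref{orth}, $\langle\rho,F_0\rangle=\langle\rho,v_0\rangle-\sigma^2\langle\m w',\m u_0\rangle=\mathcal O(\nu\tau)$. As $|\beta'|\lesssim\|\m c\|$, the second term in \eqref{three} is $\mathcal O(\nu\|\m A\m c\|)$. For the third, observe that
\[
\alpha'=n(\m B_{S'}\m c)(0)+\sum_{y\in S'}\bar yc_y\eta(y).
\]
Lemmas \ref{rat}(a) and \ref{loe}(a) give $|\alpha'|\lesssim\|\m A\m c\|$. By Lemma \ref{loe}(b) with $k=1$, the third term is $\mathcal O((\sigma+\eps)(\eps|\beta'|+|\alpha'|))=\mathcal O(\nu\|\m A\m c\|)$.

Thus \eqref{en} becomes $\|\m A\m c\|^2\lesssim\nu\|\m A\m c\|+\theta^2\|\m A\m c\|^2$. For small $\theta$ we get $\|\m A\m c\|\lesssim\nu$, and then $\|\m c\|\lesssim\nu/\tau\le\theta$. Finally, $\|\m w'\|\le\|\m b\|\lesssim|\beta|+\theta$ and $w_t=\beta-\sum_{y\in S'}w_y$. Hence $1=\|\m w\|\lesssim|\beta|+\theta$, and \eqref{claim} is proved. For $t=s$, the bound $\|\m b\|\lesssim1$ is the last assertion of the lemma.

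4. \emph{The case $t=\xi$.} Equation \eqref{num} at $x=\xi$ and \eqref{claim} give $|v(\xi)|\lesssim\nu$. Next we bound $|w_\xi|$ from below. Deleting the row $\xi$ preserves \eqref{smin} for small $\theta$. Indeed, by Lemma \ref{loe}(a) for the sets $S$ and $S\cup\{\xi\}$, every vector $\m p$ satisfies
\[
\tau\|\m p\|\lesssim\|\m B_{S'}\m p\|+\eps\|\m p\|\lesssim\|\m A\m p\|_{\Gamma\setminus\{\xi\}}+\theta\tau\|\m p\| .
\]
On $\Gamma\setminus\{\xi\}$ we have $\rho=\m A(\m w'-w_\xi\m u_\xi)+w_\xi(v_\xi+\mathcal O(\eps))$ by \eqref{dec}. Therefore $\|\m w'\|\lesssim|w_\xi|+\theta$, which forces $|w_\xi|\gtrsim1$. Now \eqref{den} at $x=\xi$ reads $w_\xi=\beta\psi(\xi)+\mathcal O(\theta)$. We have shown
\begin{equation}\label{vpsi}
|v(\xi)|\lesssim\nu,\qquad|\psi(\xi)|\gtrsim1 .
\end{equation}

5. \emph{The case $t=s$.} Inserting \eqref{claim} and \eqref{vpsi} into \eqref{num} and \eqref{den} at $x=\xi$ gives
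\[
|n(\xi-s)\rho(\xi)|\lesssim\nu,\qquad|n(\xi-s)q(\xi)|\gtrsim1 .
\]
Since $g(\xi)-r(\xi)=\rho(\xi)/q(\xi)$, the lemma follows.
\end{proof}

\begin{remark}
The use of maximal volume and Cramer's rule in step 1 is familiar from rank-revealing factorizations, see \cite{GE}. Identity \eqref{disp} is a form of the Sylvester equation for Loewner matrices, see \cite{MA}.
\end{remark}

\subsection{Termination of Algorithm \ref{aaa}}

We can now prove the main result.

\begin{theorem}\label{main}
For $M\in\mathbb N$ and $\Lambda\ge1$ there are constants $c,C>0$ with the following property. Let $n=2N$ with $N>M$, let $f$ in \eqref{f} satisfy \eqref{H}, and let $\m e\in\cc^n$ be arbitrary, with noise level $\eps$. Then Algorithm \ref{aaa} satisfies:
\begin{enumerate}
\item[(i)] For $1\le i\le m\le M$,
\[
\sigma_i(\m L_{S_{m+1}})\ge c\,d_{i-1}-\eps,
\]
whereas $\sigma_i(\m L_S)\le C(d_{i-1}+\eps)$ for every $S\subset X$ with $i\le|S|\le M+1$.
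\item[(ii)] If $1\le m\le M$ and $d_m+\eps\le c\,d_{m-1}$, then $E_m\le C(d_m+\eps)$.
\item[(iii)] For $0\le m\le M$ we have $\min_{0\le k\le m}E_k\le C(d_m+\eps)$.
\end{enumerate}
In particular, for $tol>C\eps$ the algorithm stops after at most $M+1$ steps. If also $tol\le d_{M-1}-\eps$, it stops after exactly $M+1$ steps.
\end{theorem}

\begin{proof}
1. The upper bound in (i) is contained in Lemma \ref{loe}(a),(c). For the lower bound we show by induction that
\begin{equation}\label{ind}
d_m\lesssim\sigma_{m+1}(\m B_{S_{m+2}})+\eps,\qquad m=0,\ldots,M-1 .
\end{equation}
Adding columns does not decrease singular values. So, by Lemma \ref{loe}(a), the cases $0,\ldots,m-1$ of \eqref{ind} give a constant $C_1$ with
\begin{equation}\label{ind2}
d_{i-1}\le C_1\big(\sigma_i(\m L_{S_{m+1}})+\eps\big),\qquad i=1,\ldots,m .
\end{equation}
For $m=0$ this is empty and we take $C_1=1$. Put $c_*=1/(2C_1)$, and let $\theta\le c_*$ be as in Lemma \ref{key}. Let $\xi$ be the point which the greedy rule adds to $S_{m+1}$, so that $\nu$ is the right side of \eqref{ind}.

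If $\nu>\theta d_m$, then \eqref{ind} holds. Otherwise $\eps\le\nu\le\theta d_m$, and \eqref{ind2} implies \eqref{dom}. Lemma \ref{key} applies. Since $\xi$ maximizes the residual, \eqref{low} gives
\[
d_m\le E_m+\eps=|g(\xi)-r_m(\xi)|+\eps\lesssim\nu .
\]
The induction has $M$ steps, so all constants depend only on $M$ and $\Lambda$. Thus \eqref{ind2} holds for all $m\le M$, which proves (i).

2. Let $d_m+\eps\le c'd_{m-1}$ with a sufficiently small constant $c'$. Then \eqref{ind2} gives \eqref{dom} for $S=S_{m+1}$. For every $\xi\in X\setminus S$ we have $\sigma_{m+1}(\m B_{S\cup\{\xi\}})\lesssim d_m$. For $m<M$ this follows from Lemma \ref{loe}(c), and for $m=M$ from $\dim V=M$. Hence Lemma \ref{key} applies to every $\xi$, with $\nu\lesssim d_m+\eps$. This proves (ii), after decreasing $c$ if necessary.

3. Since $r_0$ is constant and equal to a value of $g$, we have $E_0\le2(d_0+\eps)$. Let $k\le m$ be the largest index such that $k=0$ or $d_k+\eps\le c\,d_{k-1}$. Then $E_k\lesssim d_k+\eps$. For $k<i\le m$ we have $d_{i-1}+\eps\le(1+1/c)(d_i+\eps)$, so $d_k+\eps\lesssim d_m+\eps$. This proves (iii). The last two assertions follow from $d_M=0$ and \eqref{low}.
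\end{proof}

\begin{remark}
1. The lower bound in (i) does not extend to $i=m+1$, and it fails for general support points. For the sum in Theorem \ref{two}(b) with exact data, $d_1\gtrsim1$. By \eqref{B}, however, $\sigma_2(\m L_S)=\mathcal O(1/n)$ if $S$ consists of two or three grid points nearest to $\ii$. The greedy set $S_2$ is of this kind.

2. The constants cannot be independent of $\Lambda$. For $f(t)=2^{-t}$ and $\eps=0$ we have $d_0\asymp n^{-1}$, while every Loewner column has norm $\mathcal O(n^{-3/2})$, both with absolute constants.
\end{remark}

\section{Parameter Recovery by ESPIRA-I}\label{s4}

\subsection{Errors of knots and coefficients}

We first pass from a small residual to accurate parameters. This step does not depend on how the approximant was found.

\begin{lemma}\label{post}
Assume \eqref{H}. Let $r=P/Q$, where $P$ and $Q$ have degree at most $M$ and $Q$ has no zero on $X$. Suppose that
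\[
\max_X|F-r|\le\delta\le c\min_j|\gamma_j|\pi_j^2s_j
\]
with a sufficiently small $c=c(M,\Lambda)>0$. Then $Q$ has $M$ simple zeros $\tilde z_j$, which satisfy \eqref{H} with $2\Lambda$. With a suitable numbering, $r=r(\infty)+\sum_j\tilde a_j\kappa(\cdot,\tilde z_j)$ and
\[
n|\tilde z_j-z_j|\lesssim\frac\delta{|\gamma_j|\pi_j^2},\qquad|\tilde a_j-a_j|\lesssim\frac\delta{\pi_j^2s_j},\qquad\|F-r+r(\infty)\|\lesssim\delta .
\]
\end{lemma}

\begin{proof}
1. Choose $Y$ for $z_1,\ldots,z_M$ as in Lemma \ref{rat}, and write
\[
\psi(x)\coloneqq\frac{Q(x)}{\prod_j(x-y_j)}=\beta+\sum_{y\in Y}u_y\kappa(x,y).
\]
We scale $P$ and $Q$ so that $|\beta|+\|\m u\|=1$. By \eqref{B},
\begin{equation}\label{vres}
v\coloneqq\beta F+\m B_Y\m u=\sum_ja_j\psi(z_j)\kappa(\cdot,z_j).
\end{equation}
The partial fraction expansion of $r\psi$ shows that $\beta r+\sum_yu_y(r-r(y))\kappa(\cdot,y)$ is constant. Hence $v$ is uniformly within $\mathcal O(\delta)$ of a constant on $X\setminus Y$. Lemma \ref{rat}(b), with all points chosen in $X\setminus Y$, gives $\|v\|\lesssim\delta$.

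If $Q$ is replaced by $\prod_j(x-z_j)$, then $\beta$ and $\m u$ become $1$ and the bounded vector $\m u^\circ$ from \eqref{lag}, and \eqref{vres} reads $F+\m B_Y\m u^\circ=0$. Thus $v=\m B_Y(\m u-\beta\m u^\circ)$, and $\|\m u-\beta\m u^\circ\|\lesssim c$ by Lemma \ref{loe}(d). For small $c$ this forces $|\beta|\gtrsim1$. In particular, $\deg Q=M$.

2. By \eqref{res} and \eqref{vres}, $|\psi(z_j)|\lesssim\delta/(|\gamma_j|\pi_j)$. We expand
\[
\frac{Q(x)}{\beta\prod_j(x-z_j)}=1+\sum_jt_j\kappa(x,z_j),\qquad t_j=\frac{\psi(z_j)}\beta\,n(z_j-y_j)\prod_{i\ne j}\varphi_i(z_j).
\]
By \eqref{phi}, $|t_j|\lesssim\delta/(|\gamma_j|\pi_j^2)$, so $M|t_j|\le s_j/4$ for small $c$. The zeros of $Q$ are the eigenvalues of $\diag(z_j)-\m t\m 1^T/n$. Its Gershgorin discs lie in the disjoint discs $n|x-z_j|\le M|t_j|$, so each of these contains exactly one zero $\tilde z_j$. (This way of enclosing zeros is classical, see \cite{Sm}.) Since $(\tilde z_j/z_j)^n=1+\mathcal O(c)$, the zeros satisfy \eqref{H} with $2\Lambda$.

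3. Apply Lemma \ref{rat} to $H=F-r+r(\infty)$, with the $2M$ points $z_j,\tilde z_j$ and $\Gamma=X$. Part (b) gives $\|H\|\lesssim\delta$. Of these points, the circle $n|\zeta-z_j|=s_j/2$ encloses only $z_j$ and $\tilde z_j$. Its distance from these two is at least $s_j/(4n)$, and its distance from $z_i$ and $\tilde z_i$, $i\ne j$, is at least $|z_i-z_j|/4$. By \eqref{pt}, $|H|\lesssim\delta/(\pi_j^2s_j^2)$ on the circle. The enclosed residues add up to $(a_j-\tilde a_j)/n$, so integration over the circle gives the remaining bound.
\end{proof}

\begin{theorem}\label{par}
There are $c,C>0$, depending only on $M$ and $\Lambda$, such that the following holds. Let $N>M$, assume \eqref{H}, and let
\begin{equation}\label{thr}
\eps\le c\min_j|\gamma_j|\pi_j^2s_j .
\end{equation}
Then all weights in step $M+1$ of Algorithm \ref{aaa} are nonzero, and $r_M$ has $M$ simple poles. With a suitable numbering, the output of ESPIRA-I satisfies
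\begin{equation}\label{err}
|\tilde z_j-z_j|\le\frac{C\eps}{n|\gamma_j|\pi_j^2},\qquad|\tilde\gamma_j-\gamma_j|\le\frac{C\eps}{\pi_j^2s_j},\qquad\frac1n\sum_{k=0}^{n-1}|\tilde f(k)-f(k)|^2\le C\eps^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{loe}(d) and Theorem \ref{main}(ii), $E_M\lesssim\eps$. Put $Q(x)=q(x)\prod_{y\in S_{M+1}}(x-y)$. This is a nonzero polynomial, and for $y\in S_{M+1}$ we have $w_y=0$ if and only if $Q(y)=0$. Approximate $\m w$ by vectors with nonzero entries. The corresponding rational functions differ from $F$ on $X$ by at most $E_M+\eps+o(1)$, so Lemma \ref{post} applies to them. In the limit, $Q$ has $M$ zeros that satisfy \eqref{H} with $2\Lambda$. None of them lies in $X$, so no weight vanishes. Therefore Lemma \ref{post} applies to $r_M$ itself, with $\delta\lesssim\eps$, and gives the first bound in \eqref{err}.

Let $\m P$ be the orthogonal projection onto the span of the $\kappa(\cdot,\tilde z_j)$. The least squares fit is $\m Pg$. We have $\|F-\m PF\|\le\|F-r_M+r_M(\infty)\|\lesssim\eps$, and $\|\m P\eta\|\lesssim\eps$ by Lemma \ref{rat}(c). Thus $\|F-\m Pg\|\lesssim\eps$, which is the third bound. Lemma \ref{post}, applied to $\m Pg$, now bounds $|\tilde a_j-a_j|$. The second bound follows from $|\tilde\gamma_j-\gamma_j|\lesssim|\tilde a_j-a_j|+|\gamma_j|\,n|\tilde z_j-z_j|$.
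\end{proof}

\begin{remark}
Suppose that $|\gamma_j|\asymp1$, that $p\geq2$ knots form a cluster with mutual distances of order $\Delta\le1/n$, and that all other distances are at least of order $1/n$. Then \eqref{thr} requires $\eps$ to be a small multiple of $(n\Delta)^{2p-1}$ or less. In the cluster, the errors of knots and coefficients are $\mathcal O((n\Delta)^{2-2p}\eps/n)$ and $\mathcal O((n\Delta)^{1-2p}\eps)$. Outside it they are $\mathcal O(\eps/n)$ and $\mathcal O(\eps)$. These are the minimax orders found in \cite{BGY} for bounded noise on a continuous band. The bound for ESPRIT in \cite{HL} holds up to the larger noise order $(n\Delta)^{2p-2}$, but it is one bound for all knots, governed by the largest cluster and the smallest coefficient.
\end{remark}

\subsection{Recovery of knots on or near the grid}

Multiplying the samples by $\lambda^k$ with $|\lambda|=1$ rotates all knots by $\lambda$. Let
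\[
\lambda_\ell=\exp\Big(\frac{2\pi\ii\ell}{n(M+1)}\Big),\qquad\ell=0,\ldots,M.
\]
By \emph{modulated ESPIRA-I} we mean the following procedure. For each $\ell$, apply ESPIRA-I to $(\lambda_\ell^kh_k)_k$ and divide the computed knots by $\lambda_\ell$. Discard runs that do not produce $M$ simple poles outside $X$. Among the remaining sums $\tilde f$, return one that minimizes
\begin{equation}\label{crit}
\max_{0\le\ell\le M}\ \max_X\ \big|\mathcal F\big(\lambda_\ell^k(h_k-\tilde f(k))\big)_k\big| .
\end{equation}
For fixed $M$ this still takes $\mathcal O(n\log n)$ operations.

\begin{corollary}\label{mod}
Let $N>M$ and assume only that $\Lambda^{-1}\le|z_j|^n\le\Lambda$ for all $j$. Let $\eps$ be the largest noise level of the vectors $(\lambda_\ell^ke_k)_k$. Then, with constants depending only on $M$ and $\Lambda$, condition \eqref{thr} implies \eqref{err} for modulated ESPIRA-I.
\end{corollary}

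\begin{proof}
For each $j$, at most one of the numbers $(\lambda_\ell z_j)^n$ has its argument in the interval $(-\frac\pi{M+1},\frac\pi{M+1})$. So for some $\ell_0$ we have $|1-(\lambda_{\ell_0}z_j)^n|\ge\sin\frac\pi{M+1}$ for all $j$, and Theorem \ref{par} applies to this run. By the third bound in \eqref{err}, its value in \eqref{crit} is $\mathcal O(\eps)$. The same is then true for the returned sum $\tilde f$. After modulation by $\lambda_{\ell_0}$, the transforms of $f$ and $\tilde f$ therefore differ by $\mathcal O(\eps)$ at every point of $X$.

No modulated knot of $\tilde f$ lies in $X$. Otherwise, moving such knots slightly off $X$ would contradict Lemma \ref{post}. So Lemma \ref{post} applies to the transform of the modulated $\tilde f$, which vanishes at infinity, and \eqref{err} follows as before.
\end{proof}

\subsection{Random noise}

We call the noise \emph{sub-Gaussian of size $\varsigma$} if the $e_k$ are independent and their real and imaginary parts $Z$ satisfy $\mathbb E\,\mathrm e^{tZ}\le\mathrm e^{\varsigma^2t^2/2}$ for $t\in\mathbb R$. This includes the normal and the uniform noise used in \cite{DPP}.

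\begin{corollary}\label{rand}
For sub-Gaussian noise of size $\varsigma$ we have, with probability $1-\mathcal O(n^{-2})$,
\begin{equation}\label{event}
\eps\lesssim\varsigma\sqrt{\log n/n},\qquad\|\eta\|\lesssim\varsigma .
\end{equation}
This also holds for the noise level in Corollary \ref{mod}. In particular, fix $\varsigma$ and a sum $f$ with all $|z_j|=1$. Then, with probability $1-\mathcal O(n^{-2})$, modulated ESPIRA-I satisfies
\[
|\tilde z_j-z_j|=\mathcal O\big(n^{-3/2}\sqrt{\log n}\big),\qquad|\tilde\gamma_j-\gamma_j|=\mathcal O\big(n^{-1/2}\sqrt{\log n}\big),
\]
with constants depending on $f$ and $\varsigma$. The same holds without modulation along every sequence of sample sizes that satisfy \eqref{H} with a fixed $\Lambda$, with constants that also depend on $\Lambda$.
\end{corollary}

\begin{proof}
We use the following consequence of the tail inequality in \cite{HKZ}. If a real random vector $\m x$ satisfies $\mathbb E\exp\langle\m p,\m x\rangle\le\exp(\varsigma^2\|\m p\|^2/2)$ for all real $\m p$, then for every matrix $\m T$ and $t>0$,
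\[
\|\m T\m x\|\le\varsigma\big(\|\m T\|_F+\sqrt{2t}\,\|\m T\|\big)
\]
with probability at least $1-\mathrm e^{-t}$. Complex $\m T$ are covered by stacking real and imaginary parts.

Each of the $3n$ quantities in \eqref{eps} has the form $\|\m T\m e\|$ with $\|\m T\|\le n^{-1/2}$ and $\|\m T\|_F^2\lesssim\log n/n$, because $\sqrt n\mathcal F$ is unitary and $\sum_{x\ne y}|\kappa(x,y)|\lesssim\log n$. Modulation does not change these norms, and $\|\mathcal F\|_F=1$. We apply the inequality to $\operatorname{Re}\m e$ and $\operatorname{Im}\m e$ with $t=3\log n$. A union bound gives \eqref{event}. For fixed $f$ and large $n$ we have $\pi_j=s_j=1$, and \eqref{event} implies \eqref{thr}.
\end{proof}

The order $n^{-3/2}$ is that of the Cram\'er--Rao bound \cite{SN}.

\section{Consistency of ESPIRA-II}\label{s5}

Given a support set $S$, put $\m L=\m L_S$ and $\m D=\diag(y)_{y\in S}$. Let $\m L'$ be the Loewner matrix of the data $xg(x)$. With $g$ restricted to $X\setminus S$,
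\begin{equation}\label{shift}
\m L'=\m L\m D+\tfrac1n\,g\m 1^T .
\end{equation}
Let the columns of $\m U$ be $M$ leading left singular vectors of $[\m L,\m L']$. \emph{ESPIRA-II} estimates the knots by the eigenvalues of
\begin{equation}\label{pencil}
(\m U^*\m L')(\m U^*\m L)^\dagger .
\end{equation}
This is how we read step 4 of \cite[Algorithm 6]{DPP}: the matrix of right singular vectors is cut down to its first $M$ rows, as in ESPRIT, and split into the two blocks belonging to $\m L$ and $\m L'$.

That algorithm discards the last support point when its stopping test is met. In the experiments with noise, the loop is instead limited to $M+1$ steps, and it is not specified whether the last point is then kept. So both $S=S_M$ and $S=S_{M+1}$ are natural readings. They behave differently.

\begin{theorem}\label{two}
\begin{enumerate}
\item[(a)] Fix $\Lambda$, $\varsigma$ and a sum $f$ with all $|z_j|=1$. Let the noise be sub-Gaussian of size $\varsigma$, and let $n\to\infty$ through even integers that satisfy \eqref{H}. Then, with probability $1-\mathcal O(n^{-2})$, the suitably numbered estimates of ESPIRA-II with $S=S_{M+1}$ satisfy
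\[
|\tilde z_j-z_j|=\mathcal O\big(n^{-3/2}\sqrt{\log n}\big),\qquad j=1,\ldots,M .
\]
The constants depend on $f$, $\Lambda$ and $\varsigma$.
\item[(b)] Let $f(t)=3\,\ii^t+(-\ii)^t$ and $n\equiv2\pmod 4$, so that \eqref{H} holds with $\Lambda=1$. Let the noise be i.i.d.\ centered Gaussian, real or circular complex, with any fixed positive variance. Then both estimates of ESPIRA-II with $S=S_2$ converge to $\ii$ in probability as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, constants may depend on $f$, $\Lambda$ and the noise size. We take $n$ large and use \eqref{event}, which gives $\|g\|\lesssim1$. Put $\m P=\m U\m U^*$.

1. We start with (a). Here $\pi_j=1$ and $d_{M-1}\gtrsim1$. Theorem \ref{main}(i) gives
\[
\sigma_1(\m L)\asymp\sigma_M(\m L)\asymp1,\qquad\sigma_{M+1}(\m L)\lesssim\eps .
\]
Let $\m w$ be the weight vector of step $M+1$. Lemma \ref{key} applies with $\nu=\eps$ and gives $s\in S$ with
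\begin{equation}\label{decay}
\|n(\m D-s\m I)^*\m w\|\lesssim1 .
\end{equation}
Let $\m P_0$ be the orthogonal projection onto $\m L(\m w^\perp)$, the leading $M$-dimensional left singular space of $\m L$. By \eqref{shift}, $\m L\m L^*+\m L'\m L'^*=2\m L\m L^*+\mathcal O(1/n)$. The $M$-th eigenvalue of $\m L\m L^*$ is followed by a gap of order $1$, so the $\sin\Theta$ theorem \cite{DK} yields
\begin{equation}\label{PP}
\|\m P-\m P_0\|\lesssim1/n .
\end{equation}
In particular, $\|\m U^*\m L\m p\|\gtrsim\|\m p\|$ for $\m p\perp\m w$. Every unit vector in the range of $\m P_0$ equals $\m L\m p$ with $\|\m p\|\lesssim1$. Thus $\|\m P_0\eta\|\lesssim\eps$ by Lemma \ref{loe}(b), and
\begin{equation}\label{Ueta}
\|\m U^*\eta\|\lesssim\eps+1/n .
\end{equation}

2. Let $\m C=(\kappa(x,z_j))_{x\in X\setminus S,\,j}$, $\m G=(a_j\kappa(z_j,y))_{j,\,y\in S}$ and $\m Z=\diag(z_j)$. These matrices have norm $\mathcal O(1)$. Formula \eqref{B}, for $F$ and for $xF(x)$, gives
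\[
\m L=\m C\m G+\mathcal O(\eps),\qquad\m L'=\m C\m Z\m G+\mathcal O(\eps).
\]
Since $\sigma_M(\m U^*\m L)\gtrsim1$, the square matrix $\m T=\m U^*\m C$ has a bounded inverse, and \eqref{pencil} equals $\m T\m Z\m T^{-1}+\mathcal O(\eps)$. By Gershgorin's theorem, each $z_j$ has exactly one eigenvalue $\lambda$ within distance $\mathcal O(\eps)$. It remains to gain a factor $1/n$.

3. Applying $(\m U^*\m L)^\dagger$ to an eigenvector for $\lambda$ and normalizing, we obtain a unit vector $\m c=\m L^*\m U\m p$ with $\|\m p\|\lesssim1$, $\|\m U^*\m L\m c\|\gtrsim1$ and $\m U^*(\m L'-\lambda\m L)\m c=\m 0$. Put $\m b=n(\m D-\lambda\m I)\m c$ and $\beta=\m 1^T\m c$. By \eqref{shift},
\begin{equation}\label{gal}
\m U^*(\m L\m b+\beta g)=\m 0 .
\end{equation}
As $\m P_0\m L\m w=\m 0$, estimate \eqref{PP} gives $\langle\m c,\m w\rangle=\langle\m U\m p,(\m P-\m P_0)\m L\m w\rangle=\mathcal O(1/n)$. With \eqref{decay},
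\[
\langle\m b,\m w\rangle=\langle\m c,n(\m D-s\m I)^*\m w\rangle+n(s-\lambda)\langle\m c,\m w\rangle=\mathcal O(1).
\]
By \eqref{gal} and step 1, the component of $\m b$ orthogonal to $\m w$ is then bounded too. Hence $\|\m b\|\lesssim1$. We may therefore replace $\m L$ and $g$ in \eqref{gal} by $\m C\m G$ and $F$, at a cost of $\mathcal O(\eps+1/n)$ by \eqref{Ueta}. The identity $1+n(y-\lambda)\kappa(z_i,y)=n(z_i-\lambda)\kappa(z_i,y)$ shows that $\m C\m G\m b+\beta F=n\,\m C(\m Z-\lambda\m I)\m G\m c$. Thus
\[
n\,\|\m T(\m Z-\lambda\m I)\m G\m c\|\lesssim\eps+1/n .
\]
Since $\|\m G\m c\|\gtrsim1$, we get $n\min_i|z_i-\lambda|\lesssim\eps+1/n$. For large $n$ the minimum is attained at $i=j$. This proves (a).

4. In (b) we have $F=6\kappa(\cdot,\ii)+2\kappa(\cdot,-\ii)$, and $X$ consists of the points $x_p=\ii\,\mathrm e^{\pi\ii p/n}$ with odd $p$. For fixed $p\neq p'$,
\[
F(x_p)\to-\frac6{\pi p},\qquad\kappa(x_p,x_{p'})\to-\frac1{\pi(p-p')},
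\]
and $|F|\le2/\pi+o(1)$ uniformly on $X\setminus\{x_1,x_{-1}\}$. So the first support point is $x_1$ or $x_{-1}$. The residual is then $12/\pi+o(1)$ at the other of these two points, and at most $8/\pi+o(1)$ elsewhere. Thus $S_2=\{x_1,x_{-1}\}$ with probability tending to $1$.

5. Form $\m L$ for the fixed set $\{x_1,x_{-1}\}$, and consider its minor with the rows $x_3,x_5$. The minor is an affine function of $\eta(x_3)$, and its slope converges in probability to
\[
-\frac1{2\pi}\cdot\frac6{5\pi^2}-\frac1{4\pi}\cdot\frac6{5\pi^2}\ne0 .
\]
For large $n$ the four points involved lie in the open upper half plane. For both kinds of noise, $\eta(x_3)$ is then a circular Gaussian variable with variance of order $1/n$, independent of $\eta(x_{\pm1})$ and $\eta(x_5)$. Hence the minor has modulus at least $n^{-3/4}$ with probability tending to $1$. As $\|\m L\|\lesssim1$, this implies $\sigma_2(\m L)\gtrsim n^{-3/4}$.

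By \eqref{shift}, $[\m L,\m L']$ is within $\mathcal O(1/n)$ of a matrix of rank $2$. So $\|(\m I-\m P)\m L\|\lesssim1/n$ and $\sigma_2(\m U^*\m L)\gtrsim n^{-3/4}$. The matrix \eqref{pencil} is therefore similar to
\[
(\m U^*\m L)^{-1}\m U^*\m L'=\m D+\tfrac1n(\m U^*\m L)^{-1}\m U^*g\m 1^T=\ii\,\m I+\mathcal O(n^{-1/4}).
\]
This proves (b).
\end{proof}

\section{Conclusions}

For exact data, any $M+1$ support points lead to the correct rational function. For noisy data the choice matters, and under \eqref{H} the greedy AAA rule makes a choice whose leading singular values are optimal up to a constant factor and the noise. It reaches a constant multiple of the noise level within $M+1$ steps, uniformly in the number of samples, the coefficients and the separation of the knots. Below the threshold \eqref{thr}, this gives the error bounds \eqref{err} for ESPIRA-I. For ESPIRA-II with noisy data, Theorem \ref{two} shows that the last support point should be kept.

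Two questions are left open. The induction in Theorem \ref{main} produces constants that grow rapidly with $M$, and we do not know their true size. Also, for knots arbitrarily close to the grid we have proved uniform bounds only for the modulated method, and not for the original one.

\end{document}
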